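# A Step Size Bound for Convergence of Constrained HMC on Compact Manifolds at Every Trajectory Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for Constrained Hamiltonian Monte Carlo (CHMC) assumes that $L$ integration steps join nearby points in a unique way. This assumption already fails on a circle. We replace it with a bound on the step size $h$. Consider CHMC with the RATTLE integrator and the usual reversibility check, on a compact connected manifold, with a positive continuous target and a $\mathcal C^2$ guidance potential $\hat U$. We prove that the chain is uniformly geometrically ergodic for **every** $L$ whenever $6h\sqrt{\max\hat U-\min\hat U}\le\rho$. With Newton's method as the solver, $\rho>0$ depends only on the constraints and the mass matrix, which may vary with the state. With constant mass and nearest-root projection, $\rho$ can be taken to be the reach of the manifold, and the bound cannot be relaxed by a factor of 16. Below the bound, the mixing time has order $(Lh)^{-2}$ for $Lh\le1$ and is at most exponential in $Lh$ otherwise. Exponential growth does occur. A local form of the bound gives convergence from almost every point on complete non-compact manifolds.

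## 1 Introduction

Many distributions in statistics and molecular simulation live on the solution set of a system of equations. Unit vectors, orthonormal frames and skeletons with fixed limb lengths are common examples. The CHMC algorithm of Brubaker, Salzmann and Urtasun [4] samples such distributions by simulating $L$ steps of constrained Hamiltonian dynamics and applying a Metropolis test.

With a reversibility check [22, 15], this algorithm preserves the target. Whether it converges to the target is harder to decide. A fixed trajectory length can resonate: for a Gaussian on $\mathbb R$ there are arbitrarily small step sizes at which some $L$ makes HMC reducible [7]. Constraints add a second difficulty. Each step requires a root of a non-linear system, so a trajectory may exist and yet never be found by the solver.

Theorem 4 of [4] handles both difficulties by hypothesis. It assumes that the $L$-step map joins any two nearby points with a unique momentum and unique multipliers, and that the solver selects them. The same kind of assumption is used in [21]. It is hard to verify, and it is false for free motion on a circle once $L\ge5$, since a trajectory can return to its start either by standing still or by winding around once. Other convergence results, reviewed in Section 5, concern unconstrained, single-step or modified samplers, or leave open which root is computed.

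In this paper we derive convergence from a condition on a single step. On a compact connected manifold the condition for RATTLE is

$$
h\le\frac{\rho}{6\sqrt{\operatorname{osc}\hat U}},\qquad \operatorname{osc}\hat U=\max\hat U-\min\hat U, \tag{1}
$$

where $\rho$ is a length scale up to which the solver is reliable. The bound involves neither $L$, nor the dimension explicitly, nor any derivative of $\hat U$. Under (1) we prove geometric convergence from all starting points, and we bound the rate in terms of $Lh$, uniformly in $h$. The main ingredient is an estimate, independent of $L$, on the longest step of a path of least discrete action.

Section 2 recalls discrete Hamiltonian dynamics. Section 3 gives the algorithm and the theorems, including their non-compact forms. Section 4 shows by examples which restrictions are necessary, and Section 5 discusses earlier work and open questions. The theorems are proved in the appendix.

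## 2 Hamiltonian Dynamics

Let $\mathcal M=\{q\in\mathbb R^n\mid c(q)=0\}$ be connected and of dimension $m\ge1$, where $c$ is smooth and its Jacobian $C(q)$ has full rank on $\mathcal M$. A smooth positive definite mass matrix $M(q)$ gives $\mathcal M$ the Riemannian metric $v^TM(q)v$. We write $d$ for its distance, $B(x,r)$ for its closed balls and $\sigma$ for its volume. We assume that the metric is complete, which is automatic if $\mathcal M$ is compact or $M$ is constant. The cotangent space at $q$ is identified with $\{p\mid C(q)M(q)^{-1}p=0\}$, with squared norm $p^TM(q)^{-1}p$.

The target has a continuous, strictly positive density $\pi$ with respect to $\sigma$, and $\pi$ also denotes the measure. A density given relative to Euclidean surface measure must first be divided by the density of $\sigma$. The guidance potential $\hat U$ is any $\mathcal C^2$ function. The acceptance and guidance Hamiltonians are

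$$
\mathcal H=\tfrac12p^TM(q)^{-1}p-\log\pi(q),\qquad \hat{\mathcal H}=\tfrac12p^TM(q)^{-1}p+\hat U(q).
$$

These assumptions are in force throughout.

We describe an integrator for $\hat{\mathcal H}$ by its *discrete Lagrangian* [17]. This is a $\mathcal C^2$ function $\mathcal L_h(x,y)=\mathcal L_h(y,x)$ on an open symmetric subset of $\mathcal M\times\mathcal M$. The states at the two ends of a step from $x$ to $y$ are

$$
F^-(x,y)=(x,-\partial_1\mathcal L_h(x,y)),\qquad F^+(x,y)=(y,\partial_2\mathcal L_h(x,y)).
$$

A sequence $q_0,\dots,q_L$ is a *trajectory* if consecutive steps have matching momenta:

$$
\partial_2\mathcal L_h(q_{j-1},q_j)+\partial_1\mathcal L_h(q_j,q_{j+1})=0,\qquad 0<j<L. \tag{2}
$$

Equivalently, it is a critical point of the action $\sum_j\mathcal L_h(q_{j-1},q_j)$ with fixed endpoints.

## 3 Constrained HMC

A *solver* is a Borel rule which, given $(x,p)$, either fails or returns an exact root $y$ of $F^-(x,y)=(x,p)$. We call $(x,y)$ *valid* if

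- $\partial_1\partial_2\mathcal L_h(x,y)$ is non-singular,
- the solver returns $y$ from $F^-(x,y)$, and
- the solver returns $x$ from $F^-(y,x)$.

The last requirement is the reversibility check. One integration step is the map $\Phi:F^-(x,y)\mapsto F^+(x,y)$, defined for valid pairs. We write $P$ for the transition kernel of the following algorithm.

> **Algorithm 1** CHMC with reversibility check
>
> **Input:** $q_0$, $h$, $L$
> 1. Draw $p_0$ from the standard Gaussian on $\mathcal T^*_{q_0}\mathcal M$.
> 2. Compute $(q_L,p_L)=\Phi^L(q_0,p_0)$. If a step fails or is not valid, return $q_0$.
> 3. Return $q_L$ with probability $\min(1,e^{\mathcal H(q_0,p_0)-\mathcal H(q_L,p_L)})$, and $q_0$ otherwise.

### 3.1 Numerical Simulation

Our convergence proof needs only the following property of one step.

**Definition.** The integrator is *$(\rho,\Omega)$-regular* on $A\subset\mathcal M$ if there is a constant $a$ such that every pair $x,y\in A$ with $d(x,y)\le\rho$ is valid and satisfies

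$$
0.9\,d(x,y)^2\le 2h\mathcal L_h(x,y)-a\le1.1\,d(x,y)^2+2h^2\Omega. \tag{3}
$$

Inequality (3) is a weak form of consistency. For bounded $\hat U$, the least continuous action over time $h$ lies between $d^2/2h-h\sup\hat U$ and $d^2/2h-h\inf\hat U$. If $\mathcal L_h$ is within $e$ of this action, then (3) holds with $\Omega=\operatorname{osc}\hat U+2e/h$.

The generalized RATTLE integrator [1, 4] has

$$
\mathcal L_h(x,y)=\frac{D(x,y)}h-\frac h2\big(\hat U(x)+\hat U(y)\big),\qquad D(x,y)=(y-x)^T\big(M(x)^{-1}+M(y)^{-1}\big)^{-1}(y-x).
$$

Indeed, this is the stationary value over $p_{1/2}\in\mathbb R^n$ of $p_{1/2}^T(y-x)-\frac h2(\hat{\mathcal H}(x,p_{1/2})+\hat{\mathcal H}(y,p_{1/2}))$. Stationarity is the position update of RATTLE, and the derivatives in $x$ and $y$ give its two momentum updates. A step from $(x,p)$ therefore requires a solution $(y,\lambda)$ of

$$
-\nabla_1D(x,y)+C(x)^T\lambda=hp-\tfrac{h^2}2\nabla\hat U(x),\qquad c(y)=0. \tag{4}
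$$

We consider two solvers. The *Newton solver* runs Newton's method on (4) from $(y,\lambda)=(x,0)$ and returns the limit if it exists and is a root. For constant $M$, the *nearest-root solver* returns the root closest to $x$, if there is exactly one such root. In this case lengths are measured by $|v|^2=v^TMv$, and the *reach* of $\mathcal M$ is the largest $\tau\in[0,\infty]$ such that

$$
\operatorname{dist}(y-x,\mathcal T_x\mathcal M)\le\frac{|y-x|^2}{2\tau}\qquad\text{for all }x,y\in\mathcal M. \tag{5}
$$

This agrees with Federer's definition [9, Theorem 4.18]. Compact smooth submanifolds have positive reach.

Call $\rho$ a *working radius* on $A$ if, for all $h$ and $\hat U$, every pair in $A$ at distance at most $\rho$ is valid and satisfies $0.9d^2\le2D\le1.1d^2$. RATTLE is then $(\rho,\Omega)$-regular on $A$ for every finite $\Omega\ge\operatorname{osc}_A\hat U$, with $a=-2h^2\sup_A\hat U$.

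**Lemma 1** (Working radius).
*(a) The Newton solver has a positive working radius on every compact subset of $\mathcal M$.*
*(b) For constant $M$, every finite $\rho\in(0,\tau]$ is a working radius of the nearest-root solver on $\mathcal M$.*

**Proof:** See Appendix A.1. □

### 3.2 Convergence of CHMC

We first record invariance of the target. This is essentially known [22, 15], and we include a proof to cover the present formulation.

**Theorem 1** (Detailed Balance). *For all $h$ and $L$, the kernel $P$ is reversible with respect to $\pi$.*

**Proof:** See Appendix A.2. □

The next theorem is the central step. It constructs trajectories that the solver is guaranteed to follow.

**Theorem 2** (Accessibility). *Let $L\ge1$, let the integrator be $(\rho,\Omega)$-regular on $B(x,L\rho)$, and let $6h\sqrt\Omega\le\rho$. For every $y$ with $d(x,y)\le L\rho/15$ there is a trajectory $x=q_0,\dots,q_L=y$ whose steps are all valid and satisfy*

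$$
d(q_{j-1},q_j)^2\le10\,\frac{d(x,y)^2}{L^2}+34h^2\Omega\le0.99\rho^2. \tag{6}
$$

**Proof:** See Appendix A.3. □

We minimize the action among paths with steps of length at most $\rho$. If one step were long, we could split it in half and merge two short steps elsewhere. This keeps the number of steps fixed and changes only three terms of the action, so its cost in potential energy does not grow with $L$. The saving in kinetic energy then contradicts minimality. Hence the length constraint is inactive and the minimizer solves (2).

The general form of our hypothesis is local:

> **(S)** For every $q\in\mathcal M$ there are $\rho>0$ and $\Omega\ge0$ with $6h\sqrt\Omega\le\rho$ such that the integrator is $(\rho,\Omega)$-regular on $B(q,(L+1)\rho)$.

**Theorem 3** (Irreducibility). *Under (S), every $q\in\mathcal M$ has an open neighborhood $V_q$ and a constant $\varepsilon_q>0$ such that*

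$$
P(x,A)\ge\varepsilon_q\,\sigma(A\cap V_q)\qquad\text{for all }x\in V_q\text{ and all Borel sets }A.
$$

*The chain is $\pi$-irreducible and aperiodic.*

**Proof:** See Appendix A.4. □

Several momenta may lead to the same endpoint, and the endpoint map may be singular. Neither matters, because a lower bound on $P$ requires only an upper bound on the Jacobian. We can now state the main result, with $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

**Theorem 4** (Convergence).

*(a) Under (S), $\|P^k(q,\cdot)-\pi\|\to0$ for $\pi$-almost every $q$. The same holds for every $q$ from which the chain has probability zero of tending to infinity.*

*(b) If (S) holds and $\mathcal M$ is compact, there are $\beta<\infty$ and $\eta<1$ such that $\sup_q\|P^k(q,\cdot)-\pi\|\le\beta\eta^k$ for all $k$.*

*(c) Let $\mathcal M$ be compact and let RATTLE have working radius $\rho$ on $\mathcal M$. If $6h\sqrt{\operatorname{osc}\hat U}\le\rho$, the conclusion of (b) holds for every $L\ge1$. For constant mass and the nearest-root solver, one may take $\rho=\tau$.*

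**Proof:** See Appendix A.5. □

For RATTLE we can also control how the rate depends on $h$ and $L$.

**Theorem 5** (Rate). *Let $\mathcal M$ be compact, let RATTLE have working radius $\rho$ on $\mathcal M$, and fix $\Omega>0$ with $\Omega\ge\operatorname{osc}\hat U$. There is a constant $\beta$, independent of $h$, $L$ and $k$, such that for all $h\le\rho/(6\sqrt\Omega)$ and $L,k\ge1$, with $t=Lh$,*

$$
\tfrac12(1-\beta t^2)_+^k\ \le\ \sup_q\|P^k(q,\cdot)-\pi\|\ \le\ \beta\exp\!\Big(-\frac{t^2e^{-\beta t}}{\beta}\,k\Big).
$$

**Proof:** See Appendix A.6. □

For $t\le1$, the number of iterations needed to reach distance $1/4$ from every start therefore has exact order $t^{-2}$, however finely the trajectory is discretized. The proof uses (6) to bound the momenta uniformly in $h$, and then compares $P$ with a local averaging kernel. The same comparison applies without compactness if the data are uniformly bounded.

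**Theorem 6** (Non-compact Manifolds). *Use RATTLE with constant mass and the nearest-root solver. Suppose that $6h\sqrt\Omega\le\rho$ for some finite $\rho\in(0,\tau]$, where $\Omega$ bounds the oscillation of $\hat U$ on every ball of radius $(L+1)\rho$. Suppose also that $\log\pi$ is Lipschitz and that $\hat U$ has bounded Riemannian gradient and Hessian. Then $\|P^k(q,\cdot)-\pi\|\to0$ for every $q$.*

*If in addition $\pi$ satisfies a Poincaré inequality, $\operatorname{Var}_\pi g\le\beta\int|\nabla g|^2d\pi$ for all locally Lipschitz $g\in L^2(\pi)$, then $P$ has norm less than one on the mean-zero functions in $L^2(\pi)$.*

**Proof:** See Appendix A.7. □

### 3.3 Variations of CHMC

**State dependent mass.** Lemma 1(a) and Theorems 4(c) and 5 allow any smooth $M(q)$. They therefore cover the constrained form of Riemann Manifold HMC [10] on compact manifolds, with no randomization of $L$.

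**Gradient-free sampling.** Let $\hat U$ be constant and use the Newton solver. Then (S) holds for all $h$ and $L$: take $\Omega=0$ and a working radius $\rho\le1/(L+1)$ on $B(q,1)$. Theorem 4 thus applies to Constrained Metropolis and all its multi-step versions at every step size.

**Spheres and Stiefel manifolds.** On $\{X\mid X^TX=I\}$, the normal part of $Y-X$ at $X$ is $-\frac12X(Y-X)^T(Y-X)$. Hence $\tau\ge\sqrt\mu$ when $M=\mu I$. If this manifold is connected, the nearest-root solver gives uniform ergodicity for every $L$ as soon as $36h^2\operatorname{osc}\hat U\le\mu$.

**Unbounded potentials.** With constant mass, the nearest-root solver and positive reach, a $\gamma$-Lipschitz $\hat U$ satisfies (S) if $72\gamma(L+1)h^2\le\tau$. Here we take $\Omega=2\gamma(L+1)\rho$. Any fixed integration time is then allowed once $h$ is small.

## 4 Examples

All three examples use RATTLE with unit mass and the nearest-root solver. We write $\varpi=3.14\ldots$, since $\pi$ denotes the target.

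### 4.1 The Step Size Bound

On the unit circle, $\tau=1$ and $D=1-\cos(\theta'-\theta)$. A step is valid exactly when its angle is less than $\varpi/2$ in absolute value, and (2) becomes

$$
\sin(\theta_{j+1}-\theta_j)-\sin(\theta_j-\theta_{j-1})=-h^2\hat U'(\theta_j). \tag{7}
$$

Every interior point of a valid trajectory therefore satisfies $h^2|\hat U'(\theta_j)|<2$.

Given $h$, choose a smooth periodic $\hat U$ with $h^2\hat U(\theta)=2\theta$ for $|\theta|\le1.6$ and $h^2|\hat U|\le3.3$ everywhere. Then $h\sqrt{\operatorname{osc}\hat U}<2.6\,\tau$. If $|\theta_0|\le0.02$, any valid first step ends in $|\theta_1|<1.6$, and no valid second step exists. For every $L\ge2$ and every target, the chain is frozen on an arc of positive measure.

The constant $1/6$ in (1) thus cannot be replaced by $2.6$, which is less than $16/6$.

### 4.2 Long Trajectories

On the same circle take $h=1$ and $\hat U(\theta)=\frac1{72}\cos400\theta$, so that (1) holds with equality. We claim that for every target and every start,

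$$
\|P^k(q,\cdot)-\pi\|\ge1-6k\,2^{-L}. \tag{8}
$$

The factor $e^{-\beta t}$ in Theorem 5 therefore cannot in general be replaced by a subexponential one.

Interior points of valid trajectories satisfy $|\sin400\theta_j|<0.36$. This set consists of 800 arcs. On each of them, $\hat U''$ has constant sign and $|\hat U''|\ge2000$.

Fix $\theta_0$, and let $Q(p_0)=\theta_L$ on the open set of momenta that give valid trajectories. Two such trajectories with the same endpoint and the same sequence of arcs coincide. To see this, subtract their equations (7) at an index where their discrepancy $\delta$ is largest, which gives $2000\delta\le4\delta$. Hence $Q$ is at most $800^{L-1}$-to-one.

Put $v_j=\partial\theta_j/\partial p_0$ and $c_j=\cos(\theta_j-\theta_{j-1})\in(0,1]$. Then $v_0=0$, $c_1v_1=1$, and

$$
c_{j+1}v_{j+1}=\big(c_j+c_{j+1}-\hat U''(\theta_j)\big)v_j-c_jv_{j-1}.
$$

By induction $|v_{j+1}|\ge1998|v_j|-|v_{j-1}|\ge1600|v_j|$, so $|Q'|\ge1600^{L-1}$. By the area formula, the domain of $Q$ has length at most $2\varpi\cdot2^{1-L}$, and hence Gaussian measure less than $6\cdot2^{-L}$. The chain thus stays at its start for $k$ iterations with probability at least $1-6k2^{-L}$. This proves (8).

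### 4.3 Exceptional Starting Points

The exceptional set in Theorem 4(a) can be non-empty. Take $\mathcal M=\mathbb R$, $h=1$ and $L=2$. Let $\hat U$ be smooth, with values in $[0,1]$, and equal to $\operatorname{dist}(q,\mathbb Z)^2$ outside a union $E$ of short intervals around the half-integers. Then (S) holds with $\rho=6$ and $\Omega=1$. Let $\pi$ be a smooth positive density with narrow peaks of height $\pi(i)=e^i$ at the integers.

Start at an integer $q_0$ with momentum $j+u$, where $j\in\mathbb Z$ and $|u|<\frac12$. If $q_1=q_0+j+u\notin E$, then $q_2=q_0+2j$ and $p_2=j-u$. Until some $q_1$ falls in $E$, the chain therefore agrees with a random walk on $\mathbb Z$ whose step $2j\neq0$ has probability

$$
w_j=\int_{-1/2}^{1/2}\min\big(\varphi(j+u),\,e^{2j}\varphi(j-u)\big)\,du,
$$

where $\varphi$ is the standard Gaussian density.

Since $w_{-j}=e^{-2j}w_j$, the walk has positive drift. Its expected number of visits to any site is thus at most some $g<\infty$, which does not depend on $E$. The probability that $q_1$ ever falls in $E$ is at most $g\int_E\sum_i\varphi(x-i)\,dx\le2g|E|$. If the total length $|E|$ is below $1/(4g)$, the chain stays in $\mathbb Z$ forever with probability at least $1/2$, and so does not converge to $\pi$.

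## 5 Discussion

On a compact connected manifold, we have shown that a single bound on the step size guarantees geometric convergence of CHMC for all trajectory lengths. This replaces the reachability and uniqueness hypothesis of [4, 21] and adds a rate. The theorem in [4] is stated for all starting points, but it rests on [20, Theorem 1], which gives only almost all of them unless Harris recurrence is established. Theorems 4(b) and 6 give conditions under which every start is covered.

The closest earlier arguments are those of Cancès, Legoll and Stoltz [5], who used least action to prove irreducibility of unconstrained HMC, and Hartmann [11], who carried this approach to constrained systems. The use of action minimizers is their idea. A minimizer solves the RATTLE equations for some choice of multipliers, but this alone does not show that a given solver will follow it or that it will pass the reversibility check. Estimate (6) supplies that step. The papers [15, 16] prove invariance for practical solvers, and [16] notes that irreducibility must be verified separately.

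Estimate (6) is related to the a priori compactness lemmas of Aubry–Mather theory [18, 2, 19], which also bound the speed of minimizers. The version here has explicit constants, uses no derivative of the potential, and needs the discrete Lagrangian only near the diagonal.

Durmus, Moulines and Saksman [8] and Durmus et al. [7] treat a fixed number of steps on $\mathbb R^n$ with constant mass. Passing from a Lipschitz surjection to a minorization, as in Lemma 2 below, follows [8]. Brofos, Roy and Lederman [3] obtain geometric ergodicity with state dependent mass by mixing in a Langevin kernel. Kennedy and Yu [13] prove geometric convergence of an intrinsic HMC on compact Riemannian manifolds, announced for a single leapfrog step. The order $t^{-2}$ is known for the ball walk of radius $t$ [14], and our use of Nash inequalities follows the method of [6]. We know of no earlier step size bound for a constraint solver that ensures convergence for every $L$.

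Several questions remain. The best constant in (1) lies between $1/6$ and $2.6$, and the gap matters in practice. For the Bingham–von Mises–Fisher experiment of [4], our bound covers $h\le0.15$, while $h=1$ was used. We have not tracked how $\beta$ in Theorem 5 depends on the dimension, and we have assumed that roots are computed exactly. Finally, Section 4.2 keeps $h$ fixed. We do not know whether the factor $e^{-\beta t}$ is needed in the limit $h\to0$.

## References

[1] H. C. Andersen. Rattle: A "velocity" version of the Shake algorithm for molecular dynamics calculations. *J. Comput. Phys.*, 52:24–34, 1983.

[2] A. Bouillard, E. Faou, and M. Zavidovique. Fast weak-KAM integrators for separable Hamiltonian systems. arXiv:1210.4090.

[3] J. A. Brofos, V. Roy, and R. R. Lederman. Geometric ergodicity in modified variations of Riemannian manifold and Lagrangian Monte Carlo. arXiv:2301.01409.

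[4] M. A. Brubaker, M. Salzmann, and R. Urtasun. A family of MCMC methods on implicitly defined manifolds. In *AISTATS*, 2012.

[5] E. Cancès, F. Legoll, and G. Stoltz. Theoretical and numerical comparison of some sampling methods for molecular dynamics. *ESAIM: M2AN*, 41:351–389, 2007.

[6] P. Diaconis and L. Saloff-Coste. Nash inequalities for finite Markov chains. *J. Theoret. Probab.*, 9:459–510, 1996.

[7] A. Durmus, S. Gruffaz, M. Kailas, E. Saksman, and M. Vihola. On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460.

[8] A. Durmus, É. Moulines, and E. Saksman. Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *Ann. Statist.*, 48:3545–3564, 2020.

[9] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

[10] M. Girolami and B. Calderhead. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. *J. R. Stat. Soc. B*, 73:123–214, 2011.

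[11] C. Hartmann. An ergodic sampling scheme for constrained Hamiltonian systems with applications to molecular dynamics. *J. Stat. Phys.*, 130:687–711, 2008.

[12] E. Hebey. *Nonlinear Analysis on Manifolds: Sobolev Spaces and Inequalities*. Courant Lecture Notes 5, 1999.

[13] A. D. Kennedy and X. Yu. On the geometric convergence of HMC on Riemannian manifolds. *PoS(LATTICE2024)*, 064, 2025. Announced at Lattice 2023.

[14] G. Lebeau and L. Michel. Semi-classical analysis of a random walk on a manifold. *Ann. Probab.*, 38:277–315, 2010.

[15] T. Lelièvre, M. Rousset, and G. Stoltz. Hybrid Monte Carlo methods for sampling probability measures on submanifolds. arXiv:1807.02356.

[16] T. Lelièvre, G. Stoltz, and W. Zhang. Multiple projection MCMC algorithms on submanifolds. arXiv:2003.09402.

[17] J. E. Marsden and M. West. Discrete mechanics and variational integrators. *Acta Numerica*, 10:357–514, 2001.

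[18] J. N. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. *Math. Z.*, 207:169–207, 1991.

[19] X. Su and P. Thieullen. Convergence of discrete Aubry–Mather model in the continuous limit. arXiv:1510.00214.

[20] L. Tierney. Markov chains for exploring posterior distributions. *Ann. Statist.*, 22:1701–1728, 1994.

[21] P. A. Whalley, D. Paulin, and B. Leimkuhler. Randomized time Riemannian manifold Hamiltonian Monte Carlo. arXiv:2206.04554.

[22] E. Zappa, M. Holmes-Cerfon, and J. Goodman. Monte Carlo on manifolds: sampling densities and integrating functions. arXiv:1702.08446.

## A Appendix

Throughout, $\beta\ge1$ denotes a constant that may grow from one occurrence to the next.

### A.1 Proof of Lemma 1

**(a)** Let $A$ be compact. The Jacobian $J(x,y)$ of system (4) in $(y,\lambda)$ does not depend on $\lambda$, $p$, $h$ or $\hat U$. On the diagonal it is the invertible matrix

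$$
J(x,x)=\begin{bmatrix}M(x)&C(x)^T\\ C(x)&0\end{bmatrix}.
$$

Hence there is $\delta>0$ such that $J^{-1}$ is bounded and $J$ is Lipschitz in $y$, uniformly over $x\in A$ and $y\in\mathbb R^n$ with $|y-x|\le\delta$. For $y\in\mathcal M$, invertibility of $J(x,y)$ is equivalent to non-singularity of $\partial_1\partial_2D=h\,\partial_1\partial_2\mathcal L_h$.

Let $(y,\lambda)$ be a root with $|y-x|\le\delta$. The system is affine in $\lambda$ with a constant coefficient, so the Newton iterates satisfy

$$
|y_{i+1}-y|+|\lambda_{i+1}-\lambda|\le\beta|y_i-y|^2
$$

as long as $|y_i-x|\le\delta$. They therefore converge to $(y,\lambda)$ whenever $|y-x|\le\min(\delta/2,1/(2\beta))$. Exchanging $x$ and $y$ shows that all sufficiently close pairs in $A$ are valid. Finally, $2D/d^2\to1$ uniformly on $A$ as $d\to0$.

**(b)** After a linear change of variables, $M=I$ and $2D=|y-x|^2$. Let $\Pi_x$ be the orthogonal projection onto $\mathcal T_x\mathcal M$.

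Letting $y\to x$ in (5) bounds the second fundamental form by $1/\tau$. Along a geodesic of length $s=d(x,y)\le\rho\le\tau$, parallel unit vector fields in the tangent or normal bundle therefore turn at rate at most $1/\tau$, and through an angle of at most 1. This gives

$$
|\Pi_xv|\ge|v|\cos1\quad(v\in\mathcal T_y\mathcal M),\qquad \operatorname{dist}(\nu,\mathcal T_y\mathcal M)\ge|\nu|\cos1\quad(\nu\perp\mathcal T_x\mathcal M). \tag{9}
$$

Projecting the geodesic onto its tangent at the midpoint gives $|y-x|\ge2s\sin\frac12$. Thus $0.9s^2\le2D\le s^2$. The mixed Hessian of $D$ is $(u,v)\mapsto-u^Tv$, which is non-singular by (9).

It remains to show that $y$ is the unique nearest root. Let $y'\ne y$ be a root of the same system with $|y'-x|\le|y-x|$. The vectors $y'-x$ and $y-x$ have the same tangential part at $x$. The normal part of $y'-x$ is therefore no longer than that of $y-x$, and (5) gives $|y'-y|\le s^2/\tau\le\tau$. Applying (9) to $\nu=y'-y$, and then (5) at $y$, we get

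$$
|y'-y|\cos1\le\frac{|y'-y|^2}{2\tau}\le\frac{|y'-y|}2.
$$

This is impossible because $\cos1>\frac12$. The same argument applies with $x$ and $y$ exchanged, so the pair is valid. □

### A.2 Proof of Theorem 1

The set $\mathcal G$ of valid pairs is Borel and symmetric. The map $F^-$ is injective on $\mathcal G$, because the solver inverts it. With $R(q,p)=(q,-p)$ we have $F^+(x,y)=RF^-(y,x)$, so $F^+$ is injective there too. In canonical coordinates both maps have Jacobian $|\det\partial_1\partial_2\mathcal L_h|$. By change of variables, $\Phi:F^-(\mathcal G)\to F^+(\mathcal G)$ is a bijection that preserves Liouville measure $dz$.

The map $\Theta=R\Phi^L$ sends the initial state of a valid trajectory to the initial state of the reversed trajectory. It is therefore a measure preserving involution of its domain. Under $\pi$, the probability of an accepted move from $A$ to $A'$ is a constant multiple of

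$$
\int_{\operatorname{dom}\Theta}\mathbf 1_A(q(z))\,\mathbf 1_{A'}(q(\Theta z))\,\min\big(e^{-\mathcal H(z)},e^{-\mathcal H(\Theta z)}\big)\,dz.
$$

Substituting $\Theta z$ for $z$ exchanges $A$ and $A'$. The contribution of rejected moves depends only on $A\cap A'$, so it is symmetric as well. □

### A.3 Proof of Theorem 2

Put $s=d(x,y)/L\le\rho/15$ and $\epsilon=2h^2\Omega\le\rho^2/18$. Call a path $x=q_0,\dots,q_L=y$ *admissible* if all its steps have length at most $\rho$. Admissible paths lie in $B(x,L\rho)$ and form a compact set. This set contains the path of equally spaced points on a minimizing geodesic.

Choose an admissible path that minimizes $\sum_j(2h\mathcal L_h(q_{j-1},q_j)-a)$. Let $\ell$ be the length of its longest step, and let $b^2$ be the mean of its squared step lengths. Comparing with the equally spaced path and using (3),

$$
0.9\,b^2\le1.1s^2+\epsilon. \tag{10}
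$$

We show that $\ell^2\le10s^2+17\epsilon$. If $\ell^2\le3b^2$, this follows from (10).

Suppose then that $\ell^2>3b^2$. Since $\ell^2\le Lb^2$, we have $L\ge4$. Removing one longest step leaves at most two runs of consecutive steps. These contain at least $(L-3)/2$ disjoint pairs of adjacent steps, and their squared lengths sum to at most $Lb^2-\ell^2<(L-3)b^2$. Some such pair therefore has lengths $u,v$ with

$$
u^2+v^2\le2b^2,\qquad (u+v)^2\le4b^2<\rho^2,
$$

where the last inequality follows from (10).

Delete the vertex shared by this pair, and insert a geodesic midpoint into the longest step. The new path again has $L$ steps and is admissible. Three steps of lengths $\ell,u,v$ have been replaced by three steps of lengths $\ell/2$, $\ell/2$ and at most $u+v$. All other terms of the sum are unchanged. By minimality and (3),

$$
0.9(\ell^2+u^2+v^2)\le1.1\big(\tfrac12\ell^2+2u^2+2v^2\big)+3\epsilon.
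$$

Combining this with (10),

$$
0.35\,\ell^2\le2.6\,b^2+3\epsilon\le3.18s^2+5.89\epsilon.
$$

In both cases, then,

$$
\ell^2\le10s^2+17\epsilon\le\Big(\frac{10}{225}+\frac{17}{18}\Big)\rho^2<0.99\rho^2,
$$

which is (6). Every small perturbation of the interior vertices is thus admissible, so the minimizer satisfies (2). Its steps are valid by regularity. □

### A.4 Proof of Theorem 3

**Lemma 2.** *Let $Z\subset\mathcal T_x^*\mathcal M$ be compact. Suppose that $\Phi^L(x,\cdot)$ is defined and $\mathcal C^1$ near $Z$, with position component $Q$. Suppose that on $Z$ we have $\|DQ\|\le J$, and that the initial momentum, the final momentum and $|\log\pi(Q)-\log\pi(x)|$ are bounded by $w$. Then*

$$
P(x,A)\ge\beta^{-1}J^{-m}\sigma(A\cap Q(Z)),
$$

*where $\beta$ depends only on $m$ and $w$.*

*Proof.* Let $\varphi$ be the standard Gaussian density. On $Z$, the product of $\varphi(p_0)$ and the acceptance probability equals $\min\big(\varphi(p_0),\varphi(p_L)\pi(q_L)/\pi(x)\big)\ge1/\beta$. By the area formula, $\sigma(A\cap Q(Z))\le J^m\operatorname{Leb}(Z\cap Q^{-1}(A))$. Integrating over $Z\cap Q^{-1}(A)$ gives the claim. □

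Fix $q$, take $\rho$ from (S), and let $V_q$ be the open ball of radius $\rho/30$ about $q$. Consider all trajectories that start in $B(q,\rho/30)$ and have squared step lengths at most $0.99\rho^2$. They form a compact set, and so do their initial states.

Each of their steps is a pair at distance less than $\rho$ in the open ball of radius $(L+1)\rho$ about $q$. Such pairs form an open set of valid pairs, on which $F^-$ is an injective local $\mathcal C^1$ diffeomorphism. Hence $\Phi^L$ is $\mathcal C^1$ near these initial states, and the bounds in Lemma 2 hold uniformly by compactness. By Theorem 2, these trajectories join every $x\in V_q$ to every $y\in V_q$. Lemma 2 now gives the minorization.

Let $x\in\mathcal M$ and $\sigma(A)>0$. By connectedness there are neighborhoods $V_1,\dots,V_N$ from this family with $x\in V_1$, $V_i\cap V_{i+1}\neq\emptyset$ and $\sigma(A\cap V_N)>0$. Then

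$$
P^N(x,A)\ge\varepsilon_N\,\sigma(A\cap V_N)\prod_{i<N}\varepsilon_i\,\sigma(V_i\cap V_{i+1})>0. \tag{11}
$$

Since a neighborhood may be repeated, $P^k(x,A)>0$ for all $k\ge N$. This gives both irreducibility and aperiodicity. □

### A.5 Proof of Theorem 4

**(a)** A $\pi$-irreducible aperiodic kernel with invariant probability $\pi$ converges in total variation from $\pi$-almost every point [20, Theorem 1]. By Theorems 1 and 3, convergence therefore holds on a Borel set $G$ of full measure.

By Theorem 3, $P(x,G)$ is bounded below on each compact set. By the conditional Borel–Cantelli lemma, the chain almost surely enters $G$ on the event that it visits some compact set infinitely often. If this event has probability one, the strong Markov property at the entrance time and dominated convergence give the claim.

**(b)** Cover $\mathcal M$ by $N$ of the sets $V_q$, and fix one of them, $V$. Each set in the cover is joined to $V$ by a chain of exactly $N$ overlapping sets, with repetitions allowed. By (11), there is $\delta>0$ with $P^N(x,A)\ge\delta\,\sigma(A\cap V)$ for all $x$ and $A$. This is Doeblin's condition, so $P^N$ is a strict contraction in total variation.

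**(c)** RATTLE is $(\rho,\operatorname{osc}\hat U)$-regular on all of $\mathcal M$, so (S) holds for every $L$. The last assertion is Lemma 1(b). □

### A.6 Proof of Theorem 5

We first construct the comparison kernel. Norms of functions are taken with respect to $\pi$.

**Lemma 3.** *Suppose that $\beta_0^{-1}s^m\le\sigma(B(x,s))\le\beta_0s^m$ for all $x$ and $s\le r_0$, and that $\pi(x)\le\beta_0\pi(y)$ whenever $d(x,y)\le r_0$. For each $r\le r_0$ there is a $\pi$-reversible Markov kernel $K$ such that, for $f\in L^2(\pi)$, the function $Kf$ is locally Lipschitz and*

$$
K(x,A)\le\beta r^{-m}\sigma(A\cap B(x,r)),\qquad r^2\|\nabla Kf\|_2^2\le\beta\big(\|f\|_2^2-\|Kf\|_2^2\big). \tag{12}
$$

*Here $\beta$ depends only on $\beta_0$ and $m$.*

*Proof.* Let $\{x_i\}$ be a maximal $r/4$-separated set, and put

$$
\psi_i=\big(1-2d(\cdot,x_i)/r\big)_+,\qquad \chi_i=\psi_i\Big/\Big(\sum_j\psi_j^2\Big)^{1/2}.
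$$

Maximality gives $\sum_j\psi_j^2\ge1/4$. The balls $B(x_i,r/9)$ are disjoint, so at most $9^m\beta_0^2$ of the $x_i$ lie within $3r/4$ of any point. It follows that $\sum_i\chi_i^2=1$, that $\sum_i|\nabla\chi_i|^2\le\beta r^{-2}$ almost everywhere, and that $\chi_i^2\ge1/\beta$ on $B(x_i,r/4)$. The last bound gives $\pi(\chi_i^2)\ge r^m\pi(y)/\beta$ for all $y$ in the support of $\chi_i$.

Define $Kf=\sum_i\chi_i^2f_i$, where $f_i=\pi(\chi_i^2f)/\pi(\chi_i^2)$. The density of $K$ with respect to $\pi$ is $\sum_i\chi_i^2(x)\chi_i^2(y)/\pi(\chi_i^2)$. It is symmetric and vanishes for $d(x,y)>r$, which gives reversibility and the first bound in (12).

Jensen's inequality gives $\|Kf\|_2^2\le\sum_i\pi(\chi_i^2)f_i^2$, so

$$
\|f\|_2^2-\|Kf\|_2^2\ge\sum_i\int\chi_i^2(f-f_i)^2\,d\pi.
$$

Since $\sum_i\chi_i\nabla\chi_i=0$, we have $\nabla Kf=2\sum_i\chi_i(f_i-f)\nabla\chi_i$. The Cauchy–Schwarz inequality now gives the second bound. □

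On compact $\mathcal M$, the hypotheses of Lemma 3 hold for some $r_0\le1$. For the rest of this section, constants do not depend on $h\le\rho/(6\sqrt\Omega)$, $L$ or $k$. We regard $\mathcal T^*\mathcal M$ as a subset of $\mathbb R^{2n}$. Euclidean and Riemannian norms of velocities and momenta are comparable by compactness.

**Step 1: one integration step.** The map $(x,y)\mapsto(x,-\partial_1D)$ is injective with invertible differential on the compact set $\{d\le\rho\}$. Hence

$$
(Y,\Xi):(x,-\partial_1D(x,y))\mapsto(y,\partial_2D(x,y)),\qquad d(x,y)<\rho,
$$

is a smooth map with bounded derivative on an open neighborhood of the zero section. Both $-\partial_1D$ and $\partial_2D$ equal $M(x)(y-x)+O(|y-x|^2)$. Therefore, as $\xi\to0$,

$$
Y(x,\xi)=x+O(|\xi|),\qquad\Xi(x,\xi)=\xi+O(|\xi|^2). \tag{13}
$$

On steps shorter than $\rho$ we have $\Phi=\Gamma\circ\Psi_h\circ\Gamma$, where

$$
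\Gamma(x,p)=\big(x,\,p-\tfrac h2\,d\hat U(x)\big),\qquad\Psi_h(x,p)=\big(Y(x,hp),\,\Xi(x,hp)/h\big).
$$

We claim that on such steps, for momenta bounded by a fixed constant and any tangent vector $u$,

$$
|D\Phi\,u-u|\le\beta h|u|. \tag{14}
$$

Since $h$ is bounded, it suffices to check this for each of the three factors. For $\Gamma$ it holds because $\hat U$ is $\mathcal C^2$. For bounded $p$ and $h$ below some $h_1>0$, (13) shows that $\Psi_h$ extends smoothly in $(h,x,p)$ to $h=0$, where it is the identity. This gives the estimate for $h\le h_1$. For $h\ge h_1$, the derivative $D\Psi_h$ is uniformly bounded, which is enough.

**Step 2: minorization.** Let $r=\kappa\min(t,1)$, where $\kappa=\min(0.4\sqrt\Omega,r_0)$. If $d(x,y)\le r$, then $d(x,y)/L\le0.4h\sqrt\Omega\le\rho/15$. By Theorem 2, a trajectory joins $x$ to $y$ with squared step lengths at most $35.6h^2\Omega<\rho^2$.

Let $Z$ be the compact set of initial momenta of all trajectories from $x$ that obey this bound. Their momenta are at most $\beta$ at every step, because $|\partial_iD|\le\beta d$. By (14),

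$$
|D\Phi^Lu-u|\le\big((1+\beta h)^L-1\big)|u|\le(e^{\beta t}-1)|u|.
$$

A variation of $p_0$ has zero position component, so $\|DQ\|\le\beta re^{\beta t}$ on $Z$. Lemma 2 gives

$$
P(x,A)\ge\beta^{-1}e^{-\beta t}r^{-m}\sigma(A\cap B(x,r)).
$$

By (12), we can therefore write $P=\varepsilon K+(1-\varepsilon)K'$, where $\varepsilon=e^{-\beta t}/\beta\le\frac12$ and $K'$ is a $\pi$-reversible Markov kernel.

**Step 3: upper bound.** On a compact connected manifold, Lipschitz functions $g$ of mean zero satisfy the Poincaré and Nash inequalities [12]

$$
\|g\|_2^2\le\beta\|\nabla g\|_2^2,\qquad\|g\|_2^{2+4/m}\le\beta\|\nabla g\|_2^2\,\|g\|_1^{4/m}.
$$

They hold with respect to $\pi$ because its density is bounded above and below.

Run the chain from any point, choosing $K$ or $K'$ independently at each iteration, and condition on these choices. Let $g_j$ be the $\pi$-density of the law just after the $j$th use of $K$, and let $u_j=\|g_j-1\|_2^2$. By (12), $g_1$ exists and $u_1\le\beta r^{-m}$.

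By reversibility, densities evolve under the operators $K$ and $K'$ themselves, and $K'$ contracts $L^2$. Also $\|g_j-1\|_1\le2$. Combining (12) with the two inequalities above gives a constant $\beta_1$ such that

$$
u_{j+1}+\frac{r^2}{\beta_1}\max\big(u_{j+1},\,u_{j+1}^{1+2/m}\big)\le u_j. \tag{15}
$$

Let $v_j=(b/(jr^2))^{m/2}$, where the constant $b\ge2^{m+1}\beta_1$ is large enough that $u_1\le v_1$. If $u_{j+1}>v_{j+1}$, then (15) gives

$$
u_j>v_{j+1}\Big(1+\frac{2^{m+1}}{j+1}\Big)\ge v_{j+1}\Big(1+\frac1j\Big)^{m/2}=v_j.
$$

By induction, $u_j\le v_j$ for all $j$. In particular $u_j\le\beta$ at $j=\lceil r^{-2}\rceil$. After that, (15) reduces $u_j$ by a factor of at least $1+r^2/\beta_1$ at each use of $K$.

If $K$ is used $N$ times, the conditional distance to $\pi$ is therefore at most $\beta e^{-Nr^2/\beta}$. For $N<\lceil r^{-2}\rceil$ this bound is trivial once $\beta$ is large. Since $N$ is binomial with parameters $k$ and $\varepsilon$,

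$$
\|P^k(q,\cdot)-\pi\|\le\beta\big(1-\varepsilon(1-e^{-r^2/\beta})\big)^k\le\beta e^{-k\varepsilon r^2/(2\beta)}.
$$

The upper bound follows because $r\ge\kappa te^{-t}$.

**Step 4: lower bound.** By (13), there is a constant $\beta_2$ with the following property. If $\beta_2h(1+|p|)\le1$, the step from $(x,p)$ is valid, has length at most $\beta_2h(1+|p|)$, and increases the Euclidean norm $|p|$ by at most $\beta_2h(1+|p|)^2$.

Put $w=1+|p_0|$. If $4\beta_2tw\le1$, induction gives $1+|p_j|\le2w$ for all $j\le L$, so $d(q_0,q_L)\le2\beta_2tw$. Otherwise the displacement is at most $\operatorname{diam}\mathcal M\le4\beta_2tw\operatorname{diam}\mathcal M$. The mean squared displacement in one iteration is thus at most $\beta t^2$.

Fix a Lipschitz function $f$ with mean zero and $\|f\|_2=1$. The displacement bound gives $\langle f,Pf\rangle\ge1-\beta t^2$. Regard $\pi$ as the projection onto constants. The operator $P^k-\pi=(P-\pi)^k$ is self-adjoint, so its $L^1$ and $L^\infty$ norms agree, and by interpolation they bound its $L^2$ norm. Hence

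$$
2\sup_q\|P^k(q,\cdot)-\pi\|\ge\|P-\pi\|_{L^2\to L^2}^k\ge(1-\beta t^2)_+^k.\qquad\square
$$

### A.7 Proof of Theorem 6

Here $h$ and $L$ are fixed, and we may take $M=I$. Then

$$
F^-(x,y)=\big(x,\ \Pi_x(y-x)/h+\tfrac h2\operatorname{grad}\hat U(x)\big),\qquad F^+(x,y)=RF^-(y,x).
$$

The second fundamental form is bounded, so the maps $x\mapsto\Pi_x$ and $x\mapsto\operatorname{grad}\hat U(x)$ have bounded derivatives along $\mathcal M$. The momenta and $DF^\pm$ are therefore bounded on $\{d\le\rho\}$. Moreover $DF^-(u,v)=(u,\Pi_xv/h+O(|u|))$, and this has a bounded inverse by (9). Thus $D\Phi$ is bounded on steps shorter than $\rho$.

Along $L$ such steps, $\log\pi$ changes by a bounded amount. Theorem 2 and Lemma 2 then give, uniformly in $x$,

$$
P(x,A)\ge\beta^{-1}\sigma\big(A\cap B(x,\rho/15)\big).
$$

Next we check the volume bounds of Lemma 3. By Appendix A.1, the map $y\mapsto\Pi_x(y-x)$ is injective on $B(x,\rho)$, with singular values in $[\cos1,1]$. For $s\le\rho$, it sends $B(x,s)$ into the Euclidean ball of radius $s$. The image contains the open ball of radius $s\cos1$, because radial segments of that ball lift to curves of length less than $s$. Hence $\sigma(B(x,s))$ is comparable to $s^m$, uniformly in $x$.

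Lemma 3 with $r=r_0=\rho/15$ now gives $P=\varepsilon K+(1-\varepsilon)K'$, with $0<\varepsilon<1$ and $K'$ a $\pi$-reversible Markov kernel. Condition (S) holds, so the set $G$ of Appendix A.5 is available. Since $K(x,G)=1$ for every $x$, the chain enters $G$ almost surely from every start. It therefore converges from every start.

Finally, assume the Poincaré inequality and let $f$ have mean zero. By (12), $\|Kf\|_2^2\le\beta(\|f\|_2^2-\|Kf\|_2^2)$. So $\|Kf\|_2\le\eta\|f\|_2$, where $\eta=\sqrt{\beta/(1+\beta)}<1$. It follows that $\|Pf\|_2\le(1-\varepsilon(1-\eta))\|f\|_2$. □
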